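# Algebraic Criteria for Rapid Sampling from Conditional Distributions in a Fixed Log-Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a log-linear model whose sufficient statistic determines the sample size $N$. We determine which finite sets of moves make the heat-bath chain of Diaconis and Sturmfels mix rapidly on all fibers. For the uniform distribution, every generating set of the toric ideal gives a bounded mixing time. For the hypergeometric distribution there is a finite test involving localized initial ideals. Moves that pass have spectral gap bounded below and mix in $O(\log^2 N)$ steps; moves that fail need at least a power of $N$ steps on some fibers. For noncentral hypergeometric distributions with arbitrary parameters, the gap is bounded below exactly when the moves form a universal Gröbner basis. All constants depend on the model and the moves.

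## 1. Introduction.

We begin with a small example. Objects of four types are joined in pairs of distinct types. Record the counts $(x_{12},x_{34},x_{13},x_{24},x_{14},x_{23})$ and condition on the number of objects of each type. The moves $\pm(-1,-1,1,1,0,0)$ and $\pm(0,0,-1,-1,1,1)$ connect every resulting fiber. One fiber consists of the three points

$$(1,1,\lambda,0,0,0),\qquad (0,0,\lambda+1,1,0,0),\qquad (0,0,\lambda,0,1,1).$$

Their hypergeometric probabilities are in the ratio $(\lambda+1):1:(\lambda+1)$. A chain using these moves must cross the middle point, which takes order $\lambda$ steps. The sum of the two moves is redundant for connectivity, but it removes the bottleneck.

In general, let $A$ be a $d\times n$ integer matrix whose row space contains $(1,\dots,1)$. Its *fibers* are the nonempty sets

$$\mathcal X_t=\{x\in\mathbb N^n: Ax=t\}.$$

The sample size $N=\sum x_i$ is constant on each fiber. A *move* is a nonzero element of $\mathcal L=\{v\in\mathbb Z^n:Av=0\}$. Let $M$ be a finite nonempty set of moves, each listed together with its negative. The main theorem of Diaconis and Sturmfels (1998), cited below as DS, says that $M$ connects every fiber if and only if its binomials generate the toric ideal $I_A$. This is Theorem 3.2 in the preprint version, whose numbering we follow. It gives no rate of convergence.

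We extend their theorem from connectivity to rates. The chain is the heat-bath chain of DS, Section 2B: choose a move at random and resample along the whole line in that direction. With $A$ and $M$ fixed, Theorem 3.1 gives the following equivalences.

| Target distribution | Gap bounded below on all fibers iff | Mixing time in that case |
|---|---|---|
| uniform | $M$ generates $I_A$ | $O(1)$ |
| hypergeometric | $M$ generates $I_A$ at infinity | $O(\log^2N)$ |
| noncentral hypergeometric, all parameters | $M$ is a universal Gröbner basis | not studied here |

The middle condition, defined in Section 3, is the main new ingredient. It can be decided by finitely many Gröbner basis computations, and in general it differs from the other two conditions. When it fails, some fibers require a power of $N$ steps. The constants may be very large, and we make no claim about growing $A$.

Section 2 sets up the chains and reviews earlier work. Section 3 states the theorem and translates its algebraic conditions into statements about paths. Sections 4 and 5 prove it. Section 6 shows that the basic moves for two-way tables pass the hypergeometric test, while the 110 moves used in DS for $3\times3\times3$ tables do not.

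## 2. Basic Stochastics.

**A. The chains.** Let $U_t$ be the uniform distribution on $\mathcal X_t$. For $\theta\in(0,\infty)^n$, the *noncentral hypergeometric distribution* is

$$H_{t,\theta}(x)\ \propto\ \prod_i\theta_i^{x_i}/x_i!.$$

The *hypergeometric distribution* $H_t$ is the case $\theta=(1,\dots,1)$.

Let $\pi$ be one of these distributions. For a move $v$, the *line* $\ell_v(x)=\mathcal X_t\cap(x+\mathbb Zv)$ is a run of at most $N+1$ consecutive points. The kernel $P_v$ replaces $x$ by a draw from $\pi$ conditioned on $\ell_v(x)$. The *heat-bath chain* is

$$P=|M|^{-1}\sum_{m\in M}P_m.$$

Each $P_v$ is an orthogonal projection in $L^2(\pi)$, so the spectrum of $P$ lies in $[0,1]$. Put $\mathcal E_v(f)=\|f-P_vf\|_\pi^2$. The *spectral gap* $\gamma$ is the largest number in $[0,1]$ such that

$$\gamma\operatorname{Var}_\pi f\le |M|^{-1}\sum_{m\in M}\mathcal E_m(f)\quad\text{for all }f.$$

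The *mixing time* $\tau$ is the least $s$ such that $\|P^s(x,\cdot)-\pi\|_{TV}\le1/4$ for all $x$. We use the standard bounds (Levin and Peres (2017), Chapters 12 and 13)

$$\|P^s(x,\cdot)-\pi\|_{TV}\le\frac{(1-\gamma)^s}{\sqrt{\pi(x)}},\qquad \tau\ge(\gamma^{-1}-1)\log2,\qquad \gamma\le\frac{\sum_{x\in\Gamma}\pi(x)P(x,\Gamma^c)}{\pi(\Gamma)\pi(\Gamma^c)}. \tag{2.1}$$

One more inequality will be used repeatedly. Put $\Phi=\sum_{m\in M}(f-P_mf)^2$, so that $\Phi$ has mean $\sum_m\mathcal E_m(f)$ under $\pi$. Suppose consecutive points of $z_0,\dots,z_l$ lie on a common line of a move in $M$. Since $P_mf$ is constant on the lines of $m$, Cauchy–Schwarz gives

$$(f(z_0)-f(z_l))^2\le4l\sum_{j=0}^l\Phi(z_j). \tag{2.2}$$

Thus it suffices to control how often a family of paths visits each point.

**B. Graver decompositions.** Write $v=v^+-v^-$ with $v^\pm\ge0$ of disjoint supports. Write $u\sqsubseteq v$ if $u^+\le v^+$ and $u^-\le v^-$. The *Graver basis* $G$ is the set of $\sqsubseteq$-minimal moves. It is finite and $G=-G$. Every $v\in\mathcal L$ has a *conformal decomposition* $v=\sum_{g\in G}a_gg$, with $a_g\in\mathbb N$ and $a_g=0$ unless $g\sqsubseteq v$ (Sturmfels (1996), Chapters 4 and 7). If $v=y-x$ with $x,y\in\mathcal X_t$, then adding any partial sum to $x$ gives a point of $\mathcal X_t$ lying coordinatewise between $x$ and $y$.

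Let $D$ be the largest absolute value of an entry of a vector in $M\cup G$. The letters $c,C$ denote positive constants, changing from line to line, that do not depend on $t$ or $\theta$.

LEMMA 2.1. There is an integer $q_0$ such that every $v\in\mathcal L$ has a conformal decomposition for which $G_0=\{g:a_g\ge q_0\}$ is linearly independent.

PROOF: Choose $q_0$ so that every dependent subset of $G$ satisfies a nonzero integer relation with coefficients at most $q_0$ in absolute value. Among the finitely many conformal decompositions of $v$, take the one whose coefficient vector $a$ is lexicographically largest. If $G_0$ satisfied such a relation $e$, then $a+e$ and $a-e$ would both be conformal decompositions. One of them would be larger than $a$. □

Fix such a decomposition for each $v$. Its *type* is the set $G_0$ together with the values $a_g$ for $g\notin G_0$. There are finitely many types. Fix also a linear order on $G$.

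LEMMA 2.2. For $\pi=H_{t,\theta}$ we have $\operatorname{Var}_\pi f\le C\sum_{g\in G}\mathcal E_g(f)$.

PROOF: Let $X,Y$ be independent draws from $\pi$, and write $Y-X=\sum a_gg$. Go from $X$ to $Y$ by adding the terms in order. Fix $j$, let $Z$ be the point reached after $j$ terms, and put $W=X+Y-Z\in\mathcal X_t$. Convexity of $k\mapsto\log k!$ gives $\pi(X)\pi(Y)\le\pi(Z)\pi(W)$.

Now $W-Z=\sum\pm a_gg$, with signs determined by $j$. Since $G_0$ is independent, the type and the pair $(Z,W)$ determine all the $a_g$, and hence $(X,Y)$. Summing over types and over $W$ gives $\Pr(Z=z)\le C\pi(z)$. Apply (2.2), with $G$ in place of $M$, to $2\operatorname{Var}_\pi f=\mathbb E(f(X)-f(Y))^2$. □

**C. Earlier work.** Windisch (2016) showed that, for the uniform distribution, walks taking unit steps from a fixed set of moves do not mix rapidly under dilation of the fiber. This is why we study the heat-bath chain.

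The closest work is Stanley and Windisch (2018). For any $M$ connecting all fibers, they proved that the graph of the heat-bath chain has bounded diameter (their Theorem 3.15). They did so by rescaling paths that represent Graver elements, and we use this device throughout. Their Theorem 5.8 bounds the second eigenvalue for the uniform distribution when the moves are *augmenting*, and it yields a uniform gap under further conditions. Part (a) of our theorem removes these hypotheses and strengthens the gap to a bounded mixing time. We know of no earlier characterization for either hypergeometric family.

Results for particular models of growing dimension are of a different kind and are not implied by ours. Examples are Cryan, Dyer, Goldberg, Jerrum and Martin (2006) and Fu, Qin and Wang (2026).

Several tools are borrowed. The complementary point $W$ in Lemma 2.2 is the encoding technique of Jerrum and Sinclair (1989). Lemma 2.1 is an elementary relative of the integer Carathéodory theorem of Sebő (1990). The use of Graver elements to decrease a separable convex function follows Murota, Saito and Weismantel (2004) and Hemmecke, Onn and Weismantel (2011). Gröbner bases appear as test sets for linear objectives in Conti and Traverso (1991) and Thomas (1995); the necessity in part (c) is a low-temperature form of that idea. Slow convergence caused by small counts is also known for reaction networks with Poisson stationary laws; see Anderson, Cappelletti, Fan and Kim (2023) and Fan, Kim and Yuan (2024).

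## 3. Algebraic basics.

**A. Initial ideals and the main theorem.** The toric ideal $I_A\subset\mathbb Q[p_1,\dots,p_n]$ is generated by the binomials $b_v=p^{v^+}-p^{v^-}$, $v\in\mathcal L$. For $w\in\mathbb R^n$, the initial form $\operatorname{in}_w(f)$ is the sum of the terms of $f$ of largest $w$-weight. The ideal $\operatorname{in}_w(I_A)$ is generated by the initial forms of the elements of $I_A$. For $S\subseteq\{1,\dots,n\}$, let $R_S$ be the polynomial ring with the variables $p_i$, $i\in S$, inverted.

DEFINITION. The set $M$ *generates at* $(w,S)$ if the forms $\operatorname{in}_w(b_m)$, $m\in M$, generate the ideal $\operatorname{in}_w(I_A)R_S$. It *generates at infinity* if it generates at $(w,\operatorname{supp}w)$ for every $w\ge0$.

The picture is a table with $x_i\approx\lambda^{w_i}$ and $\lambda\to\infty$. A large cell never blocks a move, so its variable is inverted.

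Generation at $(0,\emptyset)$ means that $M$ generates $I_A$. Since $I_A$ is homogeneous, generation at $(w,\emptyset)$ for all $w\in\mathbb R^n$ means that $M$ is a universal Gröbner basis (Sturmfels (1996), Chapter 1). Thus a universal Gröbner basis generates at infinity, and a set that generates at infinity generates $I_A$.

THEOREM 3.1. Fix an integer matrix $A$ whose row space contains $(1,\dots,1)$, and a finite nonempty set of moves $M=-M$. All constants below depend only on $A$ and $M$.

(a) For the heat-bath chain with target $U_t$, the following are equivalent:

1. $M$ generates $I_A$.
2. $\gamma\ge c$ on every fiber.
3. There is an integer $s$ such that $P^s(x,y)\ge c/|\mathcal X_t|$ for all $t$ and all $x,y\in\mathcal X_t$.

When they hold, $\tau\le C$ on every fiber.

(b) For the heat-bath chain with target $H_t$, the following are equivalent:

1. $M$ generates at infinity.
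2. $\gamma\ge c$ on every fiber.
3. $\tau\le C\log^2(N+2)$ on every fiber.

If $M$ generates $I_A$ but does not generate at infinity, there is a sequence of fibers with $N\to\infty$ on which $\gamma^{-1}\ge N^c$ and $\tau\ge N^c$.

(c) For the heat-bath chain with target $H_{t,\theta}$, we have $\inf_{t,\theta}\gamma>0$ if and only if $M$ is a universal Gröbner basis.

**B. Traps.** The exponents of the monomials of $R_S$ form the additive semigroup

$$\Omega_S=\{u\in\mathbb Z^n:u_i\ge0\text{ for }i\notin S\}.$$

A step $u\to u+m$ within $\Omega_S$, with $m\in M$, is *level* if $w\cdot m=0$ and *downhill* if $w\cdot m<0$. A *plateau* is a connected component of $\Omega_S$ under level steps. A *trap* is a plateau from which there is no downhill step. The *bottom* of a coset $u+\mathcal L$ is the set of minimizers of $w$ on $(u+\mathcal L)\cap\Omega_S$. It may be empty.

LEMMA 3.2. The set $M$ generates at $(w,S)$ if and only if every trap equals the bottom of its coset.

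PROOF: Let $J\subseteq R_S$ be the ideal generated by the $\operatorname{in}_w(b_m)$. As a vector space, $J$ is spanned by the differences $p^u-p^{u+m}$ for level steps and the monomials $p^u$ for downhill steps $u\to u+m$. So $R_S/J$ has a basis indexed by the traps.

A polynomial lies in $I_A$ exactly when its coefficients sum to zero on each fiber. It follows that $\operatorname{in}_w(I_A)$ is generated by the $\operatorname{in}_w(b_v)$, $v\in\mathcal L$. The preceding argument, applied to the set of all moves, shows that $R_S/\operatorname{in}_w(I_A)R_S$ has a basis indexed by the nonempty bottoms.

The natural surjection between the two quotients sends a trap to the bottom containing it, or to zero if there is none. It is injective exactly when each trap lies in a bottom and no bottom contains two traps. A bottom is a union of traps, so this is the stated condition. □

**C. Paths that stay low.** An *$M$-path for* $g$ is a sequence $0=h_0,h_1,\dots,h_l=g$ with increments in $M$. The point of the next lemma is that its bound on $l$ does not depend on $w$.

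LEMMA 3.3. Assume one of the following.

(i) $M$ generates at infinity, $w\ge0$, and $S=\operatorname{supp}w$.

(ii) $M$ is a universal Gröbner basis, $w\in\mathbb R^n$, and $S=\emptyset$.

Then every $g\in G$ has an $M$-path of length at most $k=k(A,M)$ such that

$$g^-+h_j\in\Omega_S,\qquad w\cdot h_j\le\max(0,w\cdot g)\qquad\text{for all }j. \tag{3.1}$$

PROOF: Under (ii), the fiber containing $g^-$ and $g^+$ is finite. Level and downhill steps therefore lead from each of these points to a trap. By Lemma 3.2 the two traps coincide. Join the two descents within that trap, erase loops, and subtract $g^-$. The length is less than the size of the fiber.

Under (i), divide the orthant $w\ge0$ into *cells* according to the signs of all $w_i$ and all $w\cdot m$. The cells are finitely many relatively open cones. On each of them, $S$ and the sign of every step are constant. We argue by induction on the dimension of the cell $\mathcal C$ containing $w$.

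*Case 1: the plateau of $0$ is a trap.* This includes $\mathcal C=\{0\}$. Fix $w^0\in\mathcal C$. By Lemma 3.2, $w^0\cdot v\ge0$ for every $v\in\mathcal L\cap\Omega_S$. By Dickson's lemma, any infinite sequence in $\Omega_S$ has an earlier term $u$ and a later term $u'$ with $u'-u\in\Omega_S$. Hence no coset contains an infinite sequence in $\Omega_S$ of strictly decreasing $w^0$-weight.

So $g^-$ and $g^+$ descend to traps, and these coincide. The resulting path first never goes up and then never goes down. This one path satisfies (3.1) for every $w\in\mathcal C$.

*Case 2: the plateau of $0$ is not a trap.* Fix a path in $\Omega_S$ from $0$ to some $v$, consisting of level steps followed by one downhill step $m$. For $w\in\mathcal C$, put $\epsilon=-w\cdot v=-w\cdot m>0$.

Write $w=\sum\alpha_rr$, where $\alpha_r\ge0$ and $r$ runs over fixed generators of the closure of $\mathcal C$. All of these satisfy $r\cdot m\le0$. Let $w'$ be the sum of the terms with $r\cdot m=0$. Then $\|w-w'\|\le C\epsilon$. Moreover, $w'$ lies in a cell of smaller dimension, and $\operatorname{supp}w'\subseteq S$. The path supplied by induction for $w'$ has bounded length, so it satisfies

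$$g^-+h_j\in\Omega_S,\qquad w\cdot h_j\le\max(0,w\cdot g)+q\epsilon$$

for an integer $q$ independent of $w$.

Now go from $0$ to $qv$ along $q$ translates of the descending path. Follow the points $qv+h_j$ to $qv+g$. Return to $g$ along $q$ reversed translates of the descending path. Since $\Omega_S$ is closed under addition and contains $g^\pm$, the first condition in (3.1) holds. On the three parts, the weight is at most $0$, $\max(0,w\cdot g)$ and $w\cdot g$, respectively. □

REMARK: The proof of (i) uses generation at only one weight $w^0$ in each cell, which may be taken rational. Our proof of the gap in Theorem 3.1(b) uses the hypothesis only through Lemma 3.3. So generation at these finitely many weights implies a uniform gap, and hence generation at infinity. Each weight calls for a comparison of two localized ideals, which is a Gröbner basis computation. This is the finite test.

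## 4. The Uniform Distribution.

In this section $\pi=U_t$ and $M$ generates $I_A$. By the theorem of DS, each $g\in G$ has an $M$-path with $g^-+h_j\ge0$. Fix one for each $g$, and let $k$ bound their lengths. If $a\in\mathbb N$, $z\in\mathcal X_t$ and $z\ge ag^-$, then all the points $z+ah_j$ lie in $\mathcal X_t$.

LEMMA 4.1. We have $\gamma\ge c$ on every fiber.

PROOF: Let $X,Y$ be independent and uniform, with $Y-X=\sum a_gg$. Join them by the path of bounded length through the points

$$Z=X+\sum_{g'<g}a_{g'}g'+a_gh_j,$$

where $h_j$ runs along the path for $g$. Fix $g$ and $j$. For $e\in\{0,1\}$, the point

$$W=X+e\,a_gg+\sum_{g'>g}a_{g'}g'$$

lies in $\mathcal X_t$, and

$$W-Z=a_g(eg-h_j)+\sum_{g'>g}a_{g'}g'-\sum_{g'<g}a_{g'}g'.$$

We choose $e$ according to the type of $Y-X$. If $g\notin G_0$, take $e=0$. If $g\in G_0$, the vectors $-h_j$ and $g-h_j$ cannot both lie in the span of $G_0\setminus\{g\}$; take $e$ so that $eg-h_j$ does not.

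In either case the type and $(Z,W)$ determine the coefficients, and so determine $(X,Y)$. Thus $\Pr(Z=z)\le C/|\mathcal X_t|$. Now apply (2.2). □

To obtain a bounded mixing time, we show that the chain spreads out from any starting point in a bounded number of steps.

LEMMA 4.2. There is an integer $s_0$ such that, for all $t$ and all $x\in\mathcal X_t$, we have $P^{s_0}(x,\cdot)\ge c\,\nu_x$ for some probability $\nu_x\le C\,U_t$.

PROOF: Put $\rho_i=1+\max_{z\in\mathcal X_t}z_i$. Call a step from $y$ to $y'$ along $m$ *good* if

$$y'_i+1\ge\frac1{4D}\max_{z\in\ell_m(y)}(z_i+1)\quad\text{for all }i.$$

On a line with at most two points, every step is good. On a longer line, every point in the middle half of the segment is good. So a step is good with probability at least $1/4$.

Let $r=\min\{y_i:m_i<0\}$. The line contains $y,y+m,\dots,y+\lfloor r/D\rfloor m$, so it has at least $(r+1)/D$ points. It also follows that a good step satisfies

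$$y'_i+1\ge c(y_i+1)\ \text{ for all }i,\qquad y_i'+1\ge c(r+1)\ \text{ if }m_i>0. \tag{4.1}$$

*Step 1: reaching the interior.* A *sweep* uses each move of $M$ once, in a fixed order. We claim that $k$ sweeps of good steps lead from $x$ to a point $x'$ with

$$x'_i+1\ge c\rho_i\quad\text{for all }i. \tag{4.2}$$

Fix $i$, choose $y\in\mathcal X_t$ with $y_i+1=\rho_i$, and write $y-x=\sum a_gg$ conformally. Then $\rho_i\le x_i+1+D\sum_{g:\,g_i>0}a_g$. By (4.1), it suffices to prove $x'_i+1\ge ca_g$ whenever $g_i>0$.

Put $u_j=g^-+h_j$. We show inductively that, after $j$ sweeps, every coordinate in $\operatorname{supp}u_j$ is at least $ca_g-1$. For $j=0$ this follows from $x\ge a_gg^-$. The move $m=u_{j+1}-u_j$ satisfies

$$\operatorname{supp}m^-\subseteq\operatorname{supp}u_j,\qquad \operatorname{supp}u_{j+1}\subseteq\operatorname{supp}u_j\cup\operatorname{supp}m^+.$$

It occurs in the next sweep, so (4.1) gives the inductive step. The path ends at $g^+$, and any remaining sweeps cost a constant factor. This proves (4.2).

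*Step 2: finding long independent directions.* Put $\rho(m)=\min\{\rho_i:m_i\ne0\}$, and let $e$ be the rank of $\mathcal L$. We claim that there are linearly independent $m_1,\dots,m_e\in M$ with

$$|\mathcal X_t|\le C\prod_{s=1}^e\rho(m_s). \tag{4.3}$$

Number the coordinates so that $\rho_1\ge\dots\ge\rho_n$. Let $\mathcal L_i$ consist of the vectors of $\mathcal L$ supported in $\{1,\dots,i\}$. Let $i_1<\dots<i_e$ be the indices at which its rank increases. The last nonzero coordinate of any move is one of these indices. So these coordinates determine a point of the fiber, and $|\mathcal X_t|\le\prod_s\rho_{i_s}$.

The lattice $\mathcal L_{i_s}$ has rank $s$ and is generated by the Graver elements it contains. For such an element $g$, (4.2) gives $x'\ge ag^-$ for some $a\in\mathbb N$ with $a+1\ge c\rho_{i_s}$. The points $(x'-ag^-)+au_j$ lie in the fiber. Hence every move $m$ on the path for $g$ has $\rho(m)\ge a+1$.

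Thus the moves with $\rho(m)\ge c\rho_{i_s}$ span a space of dimension at least $s$. Choosing $m_1,\dots,m_e$ successively proves (4.3).

*Step 3: spreading out.* Let $s_0=k|M|+e$. Consider the event that the chain performs $k$ sweeps, then uses $m_1,\dots,m_e$, and that all these steps are good. Its probability is at least $(4|M|)^{-s_0}$. Let $\nu_x$ be the law of the endpoint conditioned on this event.

By (4.1) and (4.2), the line used with $m_s$ has at least $c\rho(m_s)$ points. Given the state after the sweeps, the endpoint determines the last $e$ steps, by linear independence. Therefore $\nu_x(y)\le C/\prod_s\rho(m_s)\le C/|\mathcal X_t|$. □

PROOF OF THEOREM 3.1(a): Lemma 4.1 shows that 1 implies 2. Since $P$ is symmetric, Lemmas 4.1 and 4.2 give

$$P^{2s_0+s}(x,y)\ge c\sum_{u,v}\nu_x(u)P^s(u,v)\nu_y(v)\ge\frac{c}{|\mathcal X_t|}\bigl(1-C(1-\gamma)^s\bigr).$$

A sufficiently large constant $s$ gives 3. Conversely, either 2 or 3 implies that all fibers are connected, which gives 1 by the theorem of DS. Finally, under 3 the total variation distance contracts by a factor $1-c$ every $s$ steps. □

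## 5. The Hypergeometric Distributions.

**A. Estimates for factorials.** Write $\pi=H_{t,\theta}\propto e^{-V}$, where

$$V(x)=\sum_i(\log x_i!-x_i\log\theta_i).$$

For a threshold $T>0$, put

$$w(x,T)_i=\log\max(x_i,T)-\log(T\theta_i).$$

When $\theta=(1,\dots,1)$, this vector is nonnegative and has support $\{i:x_i>T\}$. The coordinates of any $v\in\mathcal L$ sum to zero. Hence, for $x,x+v\ge0$,

$$V(x+v)-V(x)=w(x,T)\cdot v+\sum_i\Delta_i,\qquad \Delta_i=\log\frac{(x_i+v_i)!}{x_i!}-v_i\log\max(x_i,T). \tag{5.1}$$

Suppose $|v_i|\le T/2$. Writing $\Delta_i$ as a sum of $|v_i|$ logarithms gives

$$|\Delta_i|\le 2v_i^2/T\ \text{ if }x_i\ge T,\qquad \Delta_i\le v_i^2/T\ \text{ if }x_i<T\text{ and }v_i\ge0. \tag{5.2}$$

For $g\in G\cup M$, put $\mu_g(z)=1+\min\{z_i:g_i\neq0\}$ and $\sigma_g(z)=\sqrt{\mu_g(z)}$. If $z\pm g\ge0$, then

$$\frac1{\mu_g(z)}\le V(z+g)-2V(z)+V(z-g)\le\frac C{\mu_g(z)}. \tag{5.3}$$

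Indeed, the middle expression equals $\sum_i\sum_{r=1}^{|g_i|}\log\frac{z_i+r}{z_i-r+1}$. Each term lies between $1/(z_i+1)$ and $C/(z_i+1)$. In particular, $V$ is convex along lines.

The scale $\sigma_g$ varies slowly. For $y,z\in\mathbb N^n$,

$$\|y-z\|_\infty\le\beta\sigma_g(z)\quad\Longrightarrow\quad\frac1{1+\beta}\le\frac{\sigma_g(y)}{\sigma_g(z)}\le1+\beta. \tag{5.4}$$

This holds because $|\sigma_g(y)-\sigma_g(z)|\le|\mu_g(y)-\mu_g(z)|/\sigma_g(z)\le\beta$ and $\sigma_g\ge1$.

**B. The spectral gap.** We first reduce to Graver steps whose length is at most of order $\sigma_g$. We then imitate each such step by moves from $M$. Define

$$\mathcal S_K(f)=\sum_{g\in G}\sum_{z\in\mathcal X_t}\ \sum_{1\le a\le K\sigma_g(z)}\frac{\min(\pi(z),\pi(z+ag))}{\sigma_g(z)}\bigl(f(z)-f(z+ag)\bigr)^2,$$

omitting the terms with $z+ag\notin\mathcal X_t$.

LEMMA 5.1. There is a constant $K$ such that $\sum_{g\in G}\mathcal E_g(f)\le C\mathcal S_K(f)$.

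PROOF: Fix $g$ and one of its lines, $z_j=z_0+jg$, indexed so that $z_0$ minimizes $V$ on the line. Write $\pi_j,f_j,V_j,\mu_j,\sigma_j$ for the values at $z_j$. The line contributes $\min_b\sum_j\pi_j(f_j-b)^2$ to $\mathcal E_g(f)$. We bound this by the terms of $\mathcal S_K$ belonging to the line.

Choose $K_0\ge8$ so large that

$$2K_0(1+DK_0)^2e^{-K_0/(10D)}\le1/4.$$

Call $j$ *near* if $|j|\le K_0\sigma_j$, and *far* otherwise. Take $b$ to be the $\pi$-average of $f$ over the near indices.

*Near indices.* By (5.4), $\sigma_j$ is within a factor $1+DK_0$ of $\sigma_0$ for near $j$. Thus there is a constant $K\ge K_0$ such that any two near indices satisfy $|j-j'|\le K\sigma_j$.

Their total mass is at least $c\pi_0\sigma_0$. This is clear if $\sigma_0<4D$. Otherwise all $j$ with $|j|\le\sigma_0$ belong to the line, have $\mu_j\ge3\mu_0/4$, and are near. The upper bound in (5.3) and the minimality of $V_0$ then give $V_j-V_0\le Cj^2/\mu_0\le C$ for these $j$.

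Since $\pi_j\pi_{j'}\le\pi_0\min(\pi_j,\pi_{j'})$, we obtain

$$\sum_{j\text{ near}}\pi_j(f_j-b)^2=\frac{\sum_{j<j'\text{ near}}\pi_j\pi_{j'}(f_j-f_{j'})^2}{\sum_{j\text{ near}}\pi_j}\le C\sum_{j<j'\text{ near}}\frac{\min(\pi_j,\pi_{j'})}{\sigma_j}(f_j-f_{j'})^2. \tag{5.5}$$

*Far indices.* From a far index $j$, move toward $0$ by a uniformly chosen integer $a\in[K_0\sigma_j/4,K_0\sigma_j/2]$. Call this kernel $Q$. There are at least $\sigma_j$ choices, so $Q(j,j')\le1/\sigma_j$.

Suppose $j>0$; the other case is symmetric. Then $j>2a$, and $\mu_i\le\mu_j+2Da$ for $j-2a<i\le j-a$. Summing the lower bound in (5.3) over these $i$, and using convexity, gives

$$V_j-V_{j-a}\ge a(V_{j-a+1}-V_{j-a})\ge\frac{a^2}{\mu_j+2Da}\ge\frac{K_0}{10D}.$$

Fix $j'$. By (5.4), at most $2K_0(1+DK_0)\sigma_{j'}$ indices $j$ have $Q(j,j')>0$. Each of them has $1/\sigma_j\le(1+DK_0)/\sigma_{j'}$. By the choice of $K_0$, it follows that $\sum_{j\text{ far}}\pi_jQ(j,j')\le\pi_{j'}/4$. Therefore

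$$\sum_{j\text{ far}}\pi_j(f_j-b)^2\le2\sum_{j\text{ far}}\sum_{j'}\pi_jQ(j,j')(f_j-f_{j'})^2+\frac12\sum_{j'}\pi_{j'}(f_{j'}-b)^2.$$

Each term of the double sum is at most a term of $\mathcal S_K$, because $\pi_j\le\pi_{j'}$. Add (5.5), absorb the last sum into the left side, and sum over lines and over $g$. □

LEMMA 5.2. Suppose either that $\theta=(1,\dots,1)$ and $M$ generates at infinity, or that $\theta$ is arbitrary and $M$ is a universal Gröbner basis. Then $\mathcal S_K(f)\le C\sum_{m\in M}\mathcal E_m(f)$.

PROOF: Let $k$ be as in Lemma 3.3. The number $B=kD$ bounds the entries of all the paths in that lemma. For a term $(g,z,a)$ of $\mathcal S_K$, set

$$T=\frac{a^2}{4K^2}+2aB,\qquad w=w(z,T).$$

Take the path $(h_j)$ given by Lemma 3.3 for $w$ and $g$, and put $y_j=z+ah_j$.

These points lie in the fiber. If $z_i>T$, then $(y_j)_i\ge T-aB>0$. If $z_i\le T$, then $i\notin S$, so $(y_j)_i\ge z_i-ag_i^-\ge0$.

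Apply (5.1) with $x=z$ and $v=ah_j$. We have $|v_i|\le T/2$ and $v_i^2/T\le4K^2B^2$. There are three kinds of coordinates.

- If $z_i\ge T$, then $|\Delta_i|\le C$ by (5.2).
- If $z_i<T$ and $g_i=0$, then $v_i\ge0$, so $\Delta_i\le C$. At the endpoint of the path, $\Delta_i=0$.
- If $z_i<T$ and $g_i\ne0$, then $a^2/K^2\le1+z_i<1+a^2/(4K^2)+2aB$. This bounds $a$, and hence $T$, $z_i$ and $v_i$. Since also $T\ge2$, we get $|\Delta_i|\le C$.

Thus $\sum_i\Delta_i$ is bounded above along the path and bounded in absolute value at its endpoint. By (3.1),

$$V(y_j)-V(z)\le\max(0,a\,w\cdot g)+C\le\max\bigl(0,V(z+ag)-V(z)\bigr)+C.$$

In other words, $\min(\pi(z),\pi(z+ag))\le C\pi(y_j)$ for every $j$. Inequality (2.2) now gives

$$\mathcal S_K(f)\le C\sum_{g\in G}\ \sum_{\|h\|_\infty\le B}\ \sum_{y\in\mathcal X_t}\pi(y)\Phi(y)\sum_a\frac1{\sigma_g(y-ah)}.$$

Here $h\in\mathcal L$, and $a$ runs over the integers with $y-ah\ge0$ and $1\le a\le K\sigma_g(y-ah)$. By (5.4), $\sigma_g(y-ah)$ is within a factor $1+KB$ of $\sigma_g(y)$. So the innermost sum is at most $K(1+KB)^2$. □

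Lemmas 2.2, 5.1 and 5.2 together prove the lower bounds on $\gamma$ in parts (b) and (c).

**C. The mixing time.** In this subsection $\theta=(1,\dots,1)$ and $M$ generates at infinity. The smallest probability on a fiber can be exponentially small in $N$, so the gap alone is not enough. We show that the chain quickly leaves improbable states. Put $\Lambda=\log(N+2)$ and

$$\bar V(x)=V(x)-\min_{\mathcal X_t}V,\qquad \eta(x)=1+\max_{m\in M}\Bigl(V(x)-\min_{\ell_m(x)}V\Bigr).$$

LEMMA 5.3. We have $\bar V(x)\le C\Lambda\,\eta(x)$ for every $x\in\mathcal X_t$.

PROOF: Write $\eta=\eta(x)$. Let $y$ minimize $V$, and decompose $y-x=\sum a_gg$ conformally. Convexity in each coordinate gives

$$\bar V(x)\le\sum_g\bigl(V(x)-V(x+a_gg)\bigr).$$

It therefore suffices to bound $\delta=V(x)-V(x+ag)$ when $g\in G$, $a\ge1$, and $x+ag$ minimizes $V$ on $\ell_g(x)$. Put $z=x+(a-1)g$ and

$$\kappa=\min\Bigl(\min_{g_i<0}x_i,\ \min_{g_i>0}(z_i+1)\Bigr)\ge a.$$

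A single step by $g$ changes $V$ by at most $C\Lambda$, so $\delta\le C\kappa\Lambda$. We may therefore assume $\kappa\ge C_1\eta$, where $C_1$ is a large constant chosen below.

At least one of the $n+1$ intervals $[2^{-j-1}\kappa,2^{-j}\kappa)$, $0\le j\le n$, contains no coordinate of $x$. Call it $[T/2,T)$. Put $w=w(x,T)$ and $S'=\{i:x_i\ge T\}$, so that $\operatorname{supp}g^-\subseteq S'$. Since $T\le\kappa$,

$$0\ge V(z+g)-V(z)\ge\sum_{g_i>0}g_i\log(z_i+1)+\sum_{g_i<0}g_i\log x_i\ge w\cdot g. \tag{5.6}$$

Consider $m\in M$ with $\operatorname{supp}m^-\subseteq S'$. Let $q=\lceil\sqrt{\kappa\eta}\,\rceil$. For $C_1$ large, $qD\le T/4$, and so $x+qm\in\mathcal X_t$. For $T'\in\{T,T/2\}$, equations (5.1) and (5.2) give

$$-\eta\le V(x+qm)-V(x)\le q\,w(x,T')\cdot m+Cq^2/\kappa.$$

Hence $w(x,T')\cdot m\ge-\epsilon$, where $\epsilon=C\sqrt{\eta/\kappa}$ and $C$ does not depend on $C_1$. By the choice of $T$,

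$$w(x,T/2)\cdot m=w\cdot m-(\log2)\sum_{i\notin S'}m_i.$$

We conclude that

$$w\cdot m\ge-\epsilon,\qquad\text{and}\qquad w\cdot m\ge\log2-\epsilon\ \text{ if }\operatorname{supp}m\not\subseteq S'. \tag{5.7}$$

Choose $C_1$ so that $k\epsilon<\log2$, and take the path of Lemma 3.3 for $w$ and $g$. By (5.6), it satisfies $w\cdot h_j\le0$. Also, $h_j$ is nonnegative outside $S'$.

Suppose step $j$ is the first step not supported in $S'$. Then its negative part is supported in $S'$. So (5.7) gives $w\cdot h_j\ge\log2-j\epsilon>0$, a contradiction. Thus all the steps, and $g$ itself, are supported in $S'$. By (5.7),

$$V(x+g)-V(x)\ge\sum_{g_i\neq0}g_i\log x_i=w\cdot g\ge-k\epsilon.$$

Convexity gives $\delta\le ak\epsilon$. Moreover, $\mu_g(x+jg)\le\kappa$ for $1\le j\le a-1$. So (5.3) yields

$$0\ge V(z+g)-V(z)\ge-k\epsilon+(a-1)/\kappa.$$

Therefore $\delta\le k\epsilon+k^2\epsilon^2\kappa\le C\eta$. □

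LEMMA 5.4. We have $\tau\le C\Lambda^2$ on every fiber.

PROOF: Under the conditional law on a line $\ell$, the mean of $V-\min_\ell V$ is at most the entropy of that law. This is at most $\log|\ell|\le\Lambda$. Lemma 5.3 therefore gives

$$(P\bar V)(x)\le\bar V(x)-\frac{\eta(x)-1}{|M|}+\Lambda\le\Bigl(1-\frac c\Lambda\Bigr)\bar V(x)+2\Lambda.$$

Since $0\le\bar V\le N\Lambda$, after $C\Lambda^2$ steps from any start the mean of $\bar V$ is at most $C\Lambda^2$. Also $|\mathcal X_t|\le(N+1)^n$. So, with probability at least $7/8$, the chain is then at a point $y$ with $\pi(y)\ge e^{-C\Lambda^2}$. By (2.1) and the gap just proved, another $C\Lambda^2$ steps from such a point bring the distance to $\pi$ below $1/8$. □

**D. Bottlenecks.** We now turn a failure of the algebraic condition into a slow fiber. Suppose $M$ does not generate at $(w,S)$. By Lemma 3.2 there are a trap $\Gamma$ and points $u,u'\in\Omega_S$ with

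$$u\in\Gamma,\qquad u'\notin\Gamma,\qquad u'-u\in\mathcal L,\qquad w\cdot u'\le w\cdot u. \tag{5.8}$$

Let $\epsilon$ be the least positive value of $w\cdot m$ for $m\in M$, with $\epsilon=1$ if there is none.

LEMMA 5.5. Suppose $w\ge0$, $w\ne0$, and $M$ does not generate at $(w,\operatorname{supp}w)$. For the target $H_t$ there are fibers with $N\to\infty$ on which

$$\gamma\le N^{-\epsilon/\max_iw_i+o(1)}.$$

PROOF: Put $S=\operatorname{supp}w$ and $\lambda_i=\lambda^{w_i}$, with $\lambda\to\infty$. Translation by an integer vector supported in $S$ permutes the plateaus and preserves traps. Translate $\Gamma,u,u'$ together so that $u_i=\lfloor\lambda_i\rfloor$ for $i\in S$. The vector $u'-u$ and the coordinates of $u$ outside $S$ do not depend on $\lambda$.

Let $t=Au$, so that $N\asymp\lambda^{\max w_i}$. We write $\pi(\Gamma)$ for $\pi(\Gamma\cap\mathcal X_t)$. If $\psi$ is the product of Poisson laws with means $\lambda_i$, then

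$$\pi(x)\propto\psi(x)\lambda^{-w\cdot x}\quad\text{on }\mathcal X_t.$$

Let $\mathcal B=\{x\in\mathbb N^n:|x_i-\lambda_i|\le\sqrt{\lambda_i}\log\lambda\text{ for all }i\}$. By the Chernoff bound, $\psi(\mathcal B^c)$ decays faster than every power of $\lambda$. By Stirling's formula, $\psi(u)\ge c\prod_i\lambda_i^{-1/2}$. Since $w\cdot x$ is constant on $\Gamma$, the ratio $\pi(\Gamma\setminus\mathcal B)/\pi(\Gamma)$ also decays faster than every power of $\lambda$.

*Leaving $\Gamma$ is unlikely.* Let $x\in\Gamma\cap\mathcal B$. The line of a level move through $x$ stays in $\Gamma$. If $w\cdot m>0$, then $x-m\notin\Omega_S$, so $x$ is an endpoint of its line. If the line has a second point, then

$$\frac{\pi(x+m)}{\pi(x)}=\lambda^{-w\cdot m}\frac{\psi(x+m)}{\psi(x)}\le\lambda^{-\epsilon+o(1)}.$$

By convexity of $V$, the later ratios along the line are no larger. The moves $m$ and $-m$ have the same lines, so we have covered all moves. It follows that

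$$\sum_{x\in\Gamma\cap\mathcal X_t}\pi(x)P(x,\Gamma^c)\le\lambda^{-\epsilon+o(1)}\pi(\Gamma). \tag{5.9}$$

*The complement of $\Gamma$ is not too small.* Let $\mathcal L^0$ be the lattice generated by the level moves. Its projection to the coordinates outside $S$ has a free abelian image, so it has a linear section. Let $x\in\Gamma\cap\mathcal B$. Then $u-x\in\mathcal L^0$, and the section provides $v\in\mathcal L^0$ with $\|v\|\le C\log\lambda$ such that $x+v$ agrees with $u$ outside $S$.

The two points $x+v$ and $x+v+u'-u$ are translates of $u$ and $u'$ by the same vector supported in $S$. So they lie in different plateaus, and at least one is outside $\Gamma$. Call that point $x^*$. For large $\lambda$ it lies in $\mathcal X_t$, and $w\cdot x^*\le w\cdot x$.

For $i\in S$, the shift by $O(\log\lambda)$ changes the $i$th Poisson probability by a factor $1+o(1)$. For $i\notin S$, the coordinate $x^*_i$ is bounded, so its Poisson probability is bounded below. Thus $\pi(x^*)\ge c\pi(x)$.

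Since $\|x^*-x\|\le C\log\lambda$, the map $x\mapsto x^*$ is at most $(C\log\lambda)^n$ to one. Hence $\pi(\Gamma^c)\ge\lambda^{-o(1)}\pi(\Gamma)$, and so $\pi(\Gamma^c)\ge\lambda^{-o(1)}$. Combine this with (5.9) and (2.1). □

PROOF OF THEOREM 3.1(b), (c): In (b), condition 1 implies 2 by Section 5B and implies 3 by Lemma 5.4. If $M$ does not generate $I_A$, some fiber is disconnected, and both 2 and 3 fail. If $M$ generates $I_A$ but not at infinity, the offending weight is nonzero. Lemma 5.5 and (2.1) then give the stated lower bounds on $\gamma^{-1}$ and $\tau$.

In (c), sufficiency was proved in Section 5B. If $M$ is not a universal Gröbner basis, choose $w$ and (5.8) with $S=\emptyset$. Fix the fiber of $u$, put $\theta_i=\lambda^{-w_i}$, and let $\lambda\to\infty$. Then $\pi(u')\ge c\pi(\Gamma)$, so $\pi(\Gamma^c)\ge c$. Every point outside $\Gamma$ that can be reached from $\Gamma$ in one step has $w$-weight at least $w\cdot u+\epsilon$. So the chance of leaving $\Gamma$ in one step is $O(\lambda^{-\epsilon})$, and $\gamma\to0$ by (2.1). □

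## 6. Contingency Tables.

**A. Two-way tables.** Consider $I\times J$ tables with fixed row and column sums. The *basic moves* correspond to the minors $p_{ij}p_{kl}-p_{il}p_{kj}$.

PROPOSITION 6.1. The basic moves generate at infinity.

PROOF: Let $w\ge0$. Suppose two cells in different rows and columns satisfy

$$w_{ij}>0,\qquad w_{kl}>0,\qquad w_{ij}+w_{kl}>w_{il}+w_{kj}.$$

Then the initial form of the corresponding minor is a unit in $R_{\operatorname{supp}w}$, and we are done.

Suppose there are no such cells. Then any two rows of $w$ are comparable entrywise, and so are any two columns. Reorder them so that $w$ is nonincreasing along rows and columns. For $i<k$ and $j<l$ we have

$$w_{ij}+w_{kl}\ge w_{il}+w_{kj}.$$

This follows from our supposition if $w_{il},w_{kj}>0$, and from monotonicity otherwise.

The minors form a Gröbner basis for the row-wise lexicographic order, with the diagonal terms leading (DS, Section 3B). They have the same leading terms if monomials are first compared by $w$ and ties are broken lexicographically. All initial ideals of $I_A$ have the same Hilbert function, so the minors are a Gröbner basis for this order too. Their $w$-initial forms therefore generate $\operatorname{in}_w(I_A)$. □

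For $I,J\ge3$, the basic moves are not a universal Gröbner basis (DS, Section 3C). So for fixed $I,J\ge3$ they give a uniform gap for the null distribution $H_t$, but not over all the alternatives $H_{t,\theta}$ used in power calculations.

**B. No three-way interaction.** Consider $3\times3\times3$ tables with all line sums fixed. DS, Section 4B, list a minimal generating set of 81 moves, of degrees 4 and 6. They also list a Gröbner basis of 110 moves, of which 28 have degree 7. Here moves are counted up to sign.

PROPOSITION 6.2. There are 108 moves of degree 7, up to sign, with the following property. If $M$ omits one of them, then for every odd $N\ge7$ there is a fiber of sample size $N$ on which the chain for $H_t$ has $\gamma\le4/(N-3)$. In particular, neither of the two sets above generates at infinity.

PROOF: Let $m$ have entries $(-1)^{i+j+k}$ on $\{1,2\}^3$ and zeros elsewhere. Define $m'$ in the same way on $\{2,3\}^3$. The two cubes share only the cell $222$, so $g=m-m'$ has degree 7. Let $u$ be $g^-$ with $\lambda\in\mathbb N$ added to each of the cells $211$ and $233$. Then $N=2\lambda+7$.

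Every line sum whose two fixed indices are $1$ and $3$ vanishes. So all tables in the fiber of $u$ are supported on the two cubes. The remaining line sums force such a table to have the form $u+am+a'm'$. Nonnegativity in the cells $111,121,333,323,222$ leaves exactly the three tables

$$u,\qquad u+m,\qquad u+g.$$

Their probabilities are in the ratio $(\lambda+1):1:(\lambda+1)$. If $g\notin M$, the chain leaves $u$ with probability at most $1/(\lambda+2)$. Since $\pi(u)<1/2$, (2.1) gives $\gamma\le2/(\lambda+2)=4/(N-3)$.

Relabeling the levels gives 27 choices of the shared cell and 4 choices of the unordered pair of cubes. The resulting 108 moves have distinct supports. □

REMARKS: 1. Proposition 6.2 concerns the worst fibers. It does not say that the chain was slow on the data set analyzed in DS.

2. We do not know whether $\log^2N$ in Theorem 3.1(b) can always be replaced by $\log N$.

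## References

1. Anderson, D. F., Cappelletti, D., Fan, W.-T. L. and Kim, J. (2023). A new path method for exponential ergodicity of Markov processes on $\mathbb Z^d$, with applications to stochastic reaction networks. arXiv:2309.06970.
2. Conti, P. and Traverso, C. (1991). Buchberger algorithm and integer programming. *Lecture Notes in Computer Science* **539**, 130–139.
3. Cryan, M., Dyer, M., Goldberg, L. A., Jerrum, M. and Martin, R. (2006). Rapidly mixing Markov chains for sampling contingency tables with a constant number of rows. *SIAM J. Comput.* **36**, 247–278.
4. Diaconis, P. and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.* **26**, 363–397. Section and theorem numbers above refer to the preprint version.
5. Fan, W.-T. L., Kim, J. and Yuan, C. (2024). Boundary-induced slow mixing for Markov chains and its application to stochastic reaction networks. arXiv:2407.12166.
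6. Fu, W., Qin, Q. and Wang, G. (2026). Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636.
7. Hemmecke, R., Onn, S. and Weismantel, R. (2011). A polynomial oracle-time algorithm for convex integer minimization. *Math. Program.* **126**, 97–117.
8. Jerrum, M. and Sinclair, A. (1989). Approximating the permanent. *SIAM J. Comput.* **18**, 1149–1178.
9. Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. Amer. Math. Soc., Providence.
10. Murota, K., Saito, H. and Weismantel, R. (2004). Optimality criterion for a class of nonlinear integer programs. *Oper. Res. Lett.* **32**, 468–472.
11. Sebő, A. (1990). Hilbert bases, Carathéodory's theorem and combinatorial optimization. *Proc. First IPCO Conference*, 431–455.
12. Stanley, C. and Windisch, T. (2018). Heat-bath random walks with Markov bases. *Adv. in Appl. Math.* **92**, 122–143. arXiv:1605.08386.
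13. Sturmfels, B. (1996). *Gröbner Bases and Convex Polytopes*. Amer. Math. Soc., Providence.
14. Thomas, R. (1995). A geometric Buchberger algorithm for integer programming. *Math. Oper. Res.* **20**, 864–884.
15. Windisch, T. (2016). Rapid mixing and Markov bases. *SIAM J. Discrete Math.* **30**, 2130–2145. arXiv:1505.03018.
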